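# The Communication Cost of Federated SHAP for Decision Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHAP values divide a prediction among the features of a model. The `XorSHAP` algorithm of Jetchev and Vuille computes their path-dependent version for a secret-shared tree ensemble. Its authors ask how much can be saved when the data is split horizontally or vertically, so that the parties can compute locally in plaintext. We determine the worst-case communication cost in both cases, up to factors polynomial in the word length.

Consider an average of $T$ full binary trees of depth $D\ge 11$, with $N=T2^D$ leaves, weights in $[-1,1]$ and $M\ge3$ features. Suppose that $P\ge2$ parties and a coordinator have $r$ rounds to obtain the SHAP values within additive error $\varepsilon\le 1/(24D)$. Put
$$m_0=\min(N,\varepsilon^{-2}),\qquad K=m_0\cdot\min(2^D,N/m_0)^{1/r}.$$
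A horizontal split costs $\widetilde\Theta(PK)$ bits, and a vertical split costs $\widetilde\Theta(P+\min(M,K))$ bits. The lower bounds are unconditional and hold even without privacy. Fully secret-shared inputs need only $\widetilde O(PK+PM)$ bits. With a trusted dealer, threshold fully homomorphic encryption and one more round, this cost is achieved against semi-honest adversaries while revealing nothing beyond the exact SHAP values.

**Keywords:** Explainable AI, SHAP values, federated learning, secure multiparty computation, communication complexity

## 1 Introduction

### 1.1 Motivation

Organizations that train a model together often have to explain its predictions without pooling their data. For tree ensembles, a standard explanation is the vector of SHAP values computed by `TreeSHAP` [LEL18]. Jetchev and Vuille [JV23] gave a version of this algorithm for Secure Multiparty Computation (SMPC). Their algorithm, `XorSHAP`, takes all inputs in secret shares and has a stated cost of $O(ND\max(M,2^D))$ secure multiplications.

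Federated data has more structure than arbitrary shares. In a *horizontal* split, each party owns complete training rows. In a *vertical* split, each party owns complete features. The conclusion of [JV23] records the expectation that these cases scale much better, and asks how to move the work into local plaintext computation.

We study this question by making local computation free and counting only communication.

### 1.2 Our contributions

Let $K$ be as in the abstract, with $D\ge11$, $M\ge3$, $P\ge2$ and $\varepsilon\le1/(24D)$. Theorems 1 and 3 give the following worst-case costs for $r$ rounds, with no privacy requirement.

| Data distribution | Lower bound | Upper bound |
|---|---|---|
| Secret-shared | $\widetilde\Omega(PK)$ | $\widetilde O(PK+PM)$ |
| Horizontal | $\widetilde\Omega(PK)$ | $\widetilde O(PK)$ |
| Vertical | $\widetilde\Omega(P+\min(M,K))$ | $\widetilde O(P+\min(M,K))$ |

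**A horizontal split is as hard as secret sharing**, apart from the term $PM$ that pays for handing in a shared sample. This holds at each admissible accuracy and each number of rounds, even for public trees on three features. Exact SHAP values need $\widetilde\Omega(PN)$ bits. Hence a protocol built from secure operations costing $\widetilde O(P)$ bits each must perform $\widetilde\Omega(N)$ of them, whatever the parties compute locally.

**A vertical split removes the factor $P$.** The factor $K$ remains once $M\ge K$, even for a public model with independent features.

**Private approximations can have sublinear cost.** Our upper bounds come from an algorithm, `WalkSHAP`, whose output distribution depends only on the exact SHAP values. Theorem 2 works in the semi-honest, full-threshold, trusted-dealer model of [JV23].

- With threshold fully homomorphic encryption, `WalkSHAP` attains the first row of the table in $r+1$ rounds.
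- Without computational assumptions, it costs $\widetilde O(P(M+\varepsilon^{-2}))$ per sample after a one-time setup costing $\widetilde O(PN)$.

The main technical step is the horizontal lower bound, in which the costs of parties, accuracy and rounds multiply. Its instances are worst-case constructions. They have $(NP)^{O(\min(r,D))}$ heavily repeated rows, divided unevenly among the parties. We make no claim about typical datasets.

### 1.3 Prior art

In plaintext, exact SHAP values take $O(ND+M)$ arithmetic operations [KMSW21, YXBR22]; see [WMY26] for a recent quadrature method. Wang [Wan19] and Bogdanova et al. [BIS+22] obtain federated explanations by merging features or by using a shared anchor dataset. We know of no earlier communication lower bound for federated `TreeSHAP`. The general SMPC lower bounds of [DLN19] rely on statistical privacy, which ours do not need.

Each factor in our bound has a known counterpart. Pointer chasing accounts for rounds [NW93, Yeh20], and Gap-Hamming accounts for $\varepsilon^{-2}$ [CR12]. Woodruff and Zhang [WZ14] prove an $\Omega(P\varepsilon^{-2})$ bound for counting distinct elements. Two-party estimation of expectations is studied in [GMR+25].

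The closest lower bounds are the two-party *gap-majority lemmas* of Sawettamalya and Yu [SY26], refined for bounded rounds in [Saw26, Wan26]. Our Proposition 1 is a statement of this kind and follows their use of conditional variance. We prove it directly because the exponent $1/r$ depends on the precise treatment of the last round.

Proposition 2 supplies the passage to $P$ parties. It combines the dense and sparse coordinates of [PVZ12], the Hellinger method of [BJKS04] and the direct-sum conditioning of [BR11].

Sampling Shapley values is standard [Owe72, SK14]. Private approximation was defined in [FIM+06]. We use the one-bit rounding of [IW06], the Hadamard encoding of [ASZ19] and the idea of making a low-communication protocol secure [NN01]. Theorem 2(iii) uses subcomputations among subsets of the parties, as in [PKY+21].

### 1.4 Organization of the paper

Section 2 fixes the model. Section 3 describes `WalkSHAP` and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 lists what remains open.

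## 2 Background and Preliminaries

### 2.1 SHAP values for decision trees

Write $[a]=\{1,\dots,a\}$. Each split node compares one feature with a threshold. The *cover* of a node is the number of training rows that reach it.

Fix a sample $x$ and a set $S$ of features. The *$S$-walk* starts at the root of a uniformly random tree. At a node whose feature lies in $S$, it follows $x$. At any other node, it picks a child with probability proportional to the child's cover. As in [JV23, §3.3], zero covers take precedence: the walk goes right if the left cover is zero, and otherwise goes left if the right cover is zero.

Let $f_S$ be the expected weight of the leaf reached. The *SHAP value* $\phi_i$ is the mean of $f_{S\cup\{i\}}-f_S$, where $S$ consists of the features preceding $i$ in a uniformly random order. Equivalently [Owe72], one draws $t\in[0,1]$ uniformly and puts each feature other than $i$ in $S$ independently with probability $t$.

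Replacing a leaf by a full subtree with the same weight at every leaf changes no $f_S$. Our constructions may therefore use trees of depth at most $D$.

### 2.2 Data distribution and communication

We consider three settings.

- **Secret-shared.** All feature indices, thresholds, weights, covers and entries of $x$ are additively shared.
- **Horizontal.** The splits, the weights and $x$ are public. Each party owns training rows, and the covers count all these rows.
- **Vertical.** The model, including its covers, is public. Each entry of $x$ belongs to one publicly known party.

The last two are special cases of the first. Making so much information public strengthens the lower bounds.

Numbers occupy words of $\beta\ge c_0D\log(NMP)$ bits, for a large enough absolute constant $c_0$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polynomial in $\beta$. The lower bounds lose only powers of $\log(NP)$.

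**Definition 1.** In a *round*, a coordinator with no input sends a message to every party and receives a reply. Messages are nonempty and self-delimiting. Local computation and public randomness are free. An *$r$-round protocol* has between $1$ and $r$ rounds. It has *error $\varepsilon$* if, on every input, the coordinator outputs $\hat\phi$ with
$$\Pr\big[\|\hat\phi-\phi\|_\infty\le\varepsilon\big]\ge2/3 .$$
Its *cost* is the total number of bits sent, in the worst case over the public and private data.

Point-to-point messages can be routed through the coordinator with a factor $O(\log P)$ of overhead, and a dealer's randomness can be made public. Lower bounds in this model therefore apply to SMPC protocols.

### 2.3 Secure Multiparty Computation

The adversary is static and semi-honest. It may control the coordinator and up to $P-1$ parties. A non-colluding dealer distributes input-independent randomness.

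**Definition 2** (after [FIM+06]). A protocol is *private* if the adversary's view can be simulated from the public data, the corrupt inputs and the exact vector $\phi$.

We use three standard tools, with security parameter $\lambda$.

1. With a dealer, a Boolean circuit is evaluated on shares with perfect security, at a cost of $O(P)$ bits per gate [Bea91].
2. Oblivious RAM makes the addresses accessed by a program statistically independent of its data. Its overhead is polynomial in $\lambda$ and the logarithm of the memory size [SCSL11]. Running it inside tool 1 evaluates RAM programs on shared memory [OS97].
3. Threshold fully homomorphic encryption (threshold FHE) provides compact ciphertexts under a key shared among all $P$ parties. Partial decryptions can be simulated from the plaintext and the corrupt key shares. Leveled schemes, which suffice here, exist under the LWE assumption [BGG+18].

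### 2.4 Information theory

Entropy $H$ and mutual information $I$ are measured in nats. The Hellinger distance is $\mathsf h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. Its square is convex in each argument. The next lemma is standard.

**Lemma 1.** *Let $V$ take the value $v$ with probability $p_v>0$, and let $Q_v$ be the law of $\Pi$ given $V=v$. For every $v$ and every distribution $Q$,*
$$\mathbb E\,\mathsf h^2(Q_V,Q_v)\le 4\,I(V;\Pi)/p_v,\tag{1}$$
$$I(V;\Pi)\le4\big(2+\ln(1/\min_u p_u)\big)\,\mathbb E\,\mathsf h^2(Q_V,Q).\tag{2}$$

*Proof.* Let $\bar Q$ be the law of $\Pi$. Apply the elementary inequalities
$$(\sqrt z-1)^2\le z\ln z-z+1\le\big(2+\max(0,\ln z)\big)(\sqrt z-1)^2$$
to $z=Q_v/\bar Q\le1/p_v$. They show that $I(V;\Pi)$ lies between $\mathbb E\,\mathsf h^2(Q_V,\bar Q)$ and $2+\ln(1/\min_u p_u)$ times this quantity. The triangle inequality through $\bar Q$ gives (1). The triangle inequality through $Q$, with $\mathsf h^2(\bar Q,Q)\le\mathbb E\,\mathsf h^2(Q_V,Q)$, gives (2). ∎

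## 3 `WalkSHAP`: Privacy-preserving SHAP by Random Walks

### 3.1 Marked walks

A *marked walk* draws $t\in[0,1]$, a level $d\in\{0,\dots,D-1\}$ and a sign $\sigma$, uniformly and independently. It then runs an $S$-walk. Each feature is put in $S$ with probability $t$ when it is first met.

There is one exception. If the node at depth $d$ tests a feature not met before, that feature is called $i^*$, and it is put in $S$ exactly when $\sigma=1$. Otherwise $i^*=\bot$. Let $w$ be the final weight.

**Lemma 2.** $\mathbb E\big[\sigma w\,\mathbf 1\{i^*=i\}\big]=\phi_i/(2D)$.

*Proof.* Condition on the set $S'$ of selected features other than $i$. Call a node *first* if it tests $i$ and none of its ancestors does. The $S'$-walk and the $(S'\cup\{i\})$-walk reach a first node $n$ with the same probability $\rho_n$. Let $a_n^-$ and $a_n^+$ be their respective expected final weights from $n$. Then
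$$f_{S'\cup\{i\}}-f_{S'}=\sum_{n\text{ first}}\rho_n(a_n^+-a_n^-).$$
The event $i^*=i$ occurs exactly when the marked walk reaches a first node at depth $d$. Averaging over $d$ and $\sigma$ gives the sum above divided by $2D$. Now average over $S'$. ∎

### 3.2 Hiding the walks

The pair $(i^*,w)$ reveals part of the model, so we compress it to one bit. Identify the features with distinct binary strings of length $\lceil\log_2M\rceil$. For a string $u$ of that length, put $\chi_u(i)=(-1)^{\langle u,i\rangle}$ and $\chi_u(\bot)=0$.

`WalkSHAP` runs $q=\lceil8D^2\varepsilon^{-2}\ln(8M)\rceil$ independent marked walks. For each, it draws a uniform $u$ and a sign $y$ with conditional mean $\sigma w\chi_u(i^*)$. It outputs
$$\hat\phi_i=\frac{2D}{q}\sum_{\text{walks}}y\,\chi_u(i).$$

**Lemma 3.** *The law of $\hat\phi$ depends on the input only through $\phi$. Moreover, $\|\hat\phi-\phi\|_\infty\le\varepsilon$ with probability at least $3/4$.*

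*Proof.* By Lemma 2, $\mathbb E[y\mid u]=\sum_i\chi_u(i)\phi_i/(2D)$. Since $y$ is a sign, this determines the law of $(u,y)$. Orthogonality of the characters gives $\mathbb E\hat\phi_i=\phi_i$. Hoeffding's inequality bounds the failure probability by $2M\exp(-q\varepsilon^2/8D^2)\le1/4$. ∎

Truncating the random numbers to $\lambda+O(\log(qD))$ bits changes the output law by at most $2^{-\lambda}$. With the fast Walsh–Hadamard transform, the algorithm takes $\widetilde O(q+M)$ RAM steps.

### 3.3 Reading the trees in $r$ rounds

**Theorem 1.** *There are $r$-round protocols with error $\varepsilon$ and cost $\widetilde O(PK+PM)$ for secret-shared inputs, $\widetilde O(PK)$ for a horizontal split, and $\widetilde O(P+\min(M,K))$ for a vertical split.*

*Proof.* We first show that the coordinator can run `WalkSHAP` by reading $\widetilde O(K)$ nodes in $r$ batches. If $\varepsilon^{-2}\ge N$, then $K=N$ and it reads every node.

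Otherwise let $\Lambda=\lceil\log_2\min(2^D,N/m_0)\rceil$ and $b=\lceil\Lambda/r\rceil$. The first batch is chosen as follows.

- If $m_0\le T$, it contains the top $b$ levels of each tree chosen by a walk.
- If $m_0>T$, it contains the top $D-\Lambda+b$ levels of all trees, which have $O(m_02^b)$ nodes.

Each later batch contains the next $b$ levels below the current node of every walk. All walks finish within $\min(r,D)$ batches, and each batch has $O(q2^b)=\widetilde O(K)$ nodes.

For shared or horizontal inputs, reading a node takes $O(1)$ words from each party. A shared sample is sent in full in the first round. For vertical inputs, reading a node takes one word from one party, and the parties may instead send all $M$ entries of $x$. ∎

### 3.4 Putting everything together

In the next theorem, $\widetilde O$ also hides factors polynomial in $\lambda$ and $\log(1/\varepsilon)$.

**Theorem 2.** *The following hold in the model of Section 2.3.*

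1. *(i) Assume threshold FHE, and let all parameters, including $1/\varepsilon$, be polynomial in $\lambda$. For secret-shared inputs there is a computationally private protocol with error $\varepsilon$, $r+1$ rounds and cost $\widetilde O(PK+PM)$.*
2. *(ii) For secret-shared inputs there is a statistically private protocol with error $\varepsilon$. Its setup costs $\widetilde O(PN)$, and each sample then costs $\widetilde O(P(M+\varepsilon^{-2}))$.*
3. *(iii) For a vertical split, the exact SHAP values, with each leaf's contribution rounded to a multiple of $2^{-\beta}$, can be computed at cost $\widetilde O(P+N)$. The protocol perfectly hides everything except this rounded output.*

*Parts (ii) and (iii) include the dealer's messages and do not restrict the number of rounds.*

*Proof.* (i) The dealer sets up the encryption keys and encrypts a key of a pseudorandom function, which supplies the coins. The coordinator runs the protocol of Theorem 1 homomorphically. Its requests are encrypted addresses. Each party encrypts its shares locally and selects the requested ones homomorphically. One further round decrypts $\hat\phi$.

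Before that round, every message is a public function of fresh ciphertexts. To simulate the view, first generate the partial decryptions from $\hat\phi$. Next replace the encryptions of the honest shares and of the pseudorandom key by encryptions of zero. Finally replace the pseudorandom coins by random ones, and sample $\hat\phi$ from $\phi$ by Lemma 3.

(ii) The setup writes the model into an oblivious RAM held in shares. For each sample, the parties write $x$ into it and execute the $\widetilde O(q+M)$ steps of `WalkSHAP`. Only $\hat\phi$ is revealed, so Lemma 3 applies.

(iii) A leaf contributes only to the at most $D$ features on its path. Its contributions are computed from those features by a circuit of size polynomial in $\beta$ [LEL18]. The at most $D$ owners of those features evaluate this circuit among themselves and keep fresh additive shares of the results. Their messages are protected by one-time pads from the dealer.

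For each feature, the parties holding shares add them up locally. They mask the sums with a sharing of zero from the dealer and send them to the coordinator. This takes $O(ND^2)$ words in total.

A subcomputation with an honest participant reveals nothing, and one without involves only corrupt inputs. The last messages of the honest parties are uniform subject to their sum. That sum is determined by the output and the adversary's own values. ∎

## 4 Complexity Analysis

We now prove that the bounds of Theorem 1 for split data are optimal.

### 4.1 Notations

In a *two-player protocol*, Alice and Bob have independent inputs and private coins. Both send one message per round, simultaneously. A player's *side* consists of the player's input and coins. We repeatedly use the rectangle property: the two sides remain independent given any initial part of the transcript.

Let $k\ge1$, and let $B\ge2$ be a power of two. A *chase* consists of tables $g_0,\dots,g_{k-1}\colon[B]\to[B]$ and $g_k\colon[B]\to\{\pm1\}$, with independent uniform entries. Its pointers and outcome are
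$$v_0=1,\qquad v_{j+1}=g_j(v_j),\qquad Z=g_k(v_k).$$
Bob owns the tables $g_j$ with $j\equiv k\pmod2$, and Alice owns the others.

We call $(k,B)$ *admissible* for $r$ rounds if
$$k=r\text{ and }B\ge128r^3\ln B,\qquad\text{or}\qquad(k,B)=(1,16).$$

### 4.2 Two players

We begin with an information version of the usual pointer chasing argument [NW93, Yeh20].

**Lemma 4.** *Let $(k,B)$ be admissible. Consider an $r$-round two-player protocol in which Alice is silent in round $r$. Let $\mathsf A,\mathsf B$ be the two sides, and let $I$ be the information that the transcript $\Pi$ contains about the tables. Then*
$$\mathbb E\big|\mathbb E[Z\mid\Pi,\mathsf A]\big|+\mathbb E\big|\mathbb E[Z\mid\Pi,\mathsf B]\big|\le\tfrac14+20k\sqrt{I/B}.$$

*Proof.* Suppose first that $k=r$ and $B\ge128r^3\ln B$. For $j<r$, let the owner of $g_{j-1}$ append $v_j$ to the message of round $j$. This cannot decrease the left-hand side, and it adds at most $r\ln B$ to the information. Put $\gamma=\sqrt{(I+r\ln B)/(2B)}$.

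Let $W_j$ denote the first $j$ rounds. Let $W_j^-$ be $W_{j-1}$ together with the round-$j$ message of the owner of $g_j$. Thus $W_r^-$ is the whole transcript. Define two total variation distances from the uniform law:

- $\theta_j(v)$ is the distance of the law of $g_j(v)$ given $W_j^-$;
- $\eta_j$ is the expected distance of the law of $v_j$ given $W_{j-1}$.

The entries of $g_j$ are independent, so $\sum_vI(g_j(v);W_j^-)\le I+r\ln B$. Pinsker's inequality and concavity give $\frac1B\sum_v\mathbb E\,\theta_j(v)\le\gamma$.

Given $W_{j-1}$, the pointer $v_j$ is determined by one side, whereas $g_j$ and $W_j^-$ are determined by the other. Hence $\mathbb E\,\theta_j(v_j)\le\gamma+\eta_j$. For the same reason, $\eta_{j+1}=\mathbb E\,\theta_j(v_j)$ when $j<r$. Since $\eta_1=0$, we obtain $\eta_r\le(r-1)\gamma$.

Alice knows $v_r$, so her term equals $2\,\mathbb E\,\theta_r(v_r)\le2r\gamma$. Bob knows $g_r$, so his term is at most
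$$\mathbb E\Big|\frac1B\sum_vg_r(v)\Big|+2\eta_r\le B^{-1/2}+2(r-1)\gamma\le2r\gamma .$$
Their sum is at most $\sqrt{8r^3\ln B/B}+\sqrt{8r^2I/B}$, which proves the claim.

Now let $(k,B)=(1,16)$. Given $\Pi$, the expected distance of $v_1$ from uniform is at most $\sqrt{I/2}$. That of an average entry of $g_1$ is also at most $\sqrt{I/2}$. The same two estimates bound the sum by $B^{-1/2}+6\sqrt{I/2}\le\frac14+5\sqrt I$. ∎

The next lemma separates the terms of a sum. Norms are $L^2$ norms.

**Lemma 5.** *Let $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_m)$ be finite random variables that are independent given $\Pi$. Let $\mathcal E_{a,c}$ be conditional expectation given $(\Pi,X_{\le a},Y_{\ge c})$. Then*
$$\Delta_i=\mathcal E_{i,i}-\mathcal E_{i-1,i}-\mathcal E_{i,i+1}+\mathcal E_{i-1,i+1}$$
*is an orthogonal projection. For all real functions $F_i(X_i,Y_i)$ and $F(\Pi,X)$,*
$$\Big\|\sum_iF_i-F\Big\|^2\ge\sum_i\|\Delta_iF_i\|^2 .$$

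*Proof.* Fix the value of $\Pi$. The space of functions is then $L^2(X)\otimes L^2(Y)$, and
$$\Delta_i=\big(\mathbb E[\,\cdot\mid X_{\le i}]-\mathbb E[\,\cdot\mid X_{<i}]\big)\otimes\big(\mathbb E[\,\cdot\mid Y_{\ge i}]-\mathbb E[\,\cdot\mid Y_{>i}]\big).$$
These are mutually orthogonal projections. The first factor annihilates $F_j$ for $j<i$. The second annihilates $F$, and also $F_j$ for $j>i$. So $\Delta_i(\sum_jF_j-F)=\Delta_iF_i$, and Bessel's inequality concludes. ∎

**Proposition 1.** *Let $(k,B)$ be admissible, and let $\omega$ be a random variable known to both players. Assume that, given any value of $\omega$:*

- *the variables $X_1,\dots,X_m,Y_1,\dots,Y_m$ are independent;*
- *$X_i$ and $Y_i$ determine Alice's and Bob's tables, respectively, in a chase with outcome $Z_i$.*

*Let $Z_i'$ be a function of $(\omega,X_i,Y_i)$ with $\mathbb E(Z_i-Z_i')^2\le1/8$. Suppose that an $r$-round two-player protocol on $(X,Y)$ yields an estimate $\hat Z(\omega,\Pi)$ with $\mathbb E(\hat Z-\sum_iZ_i')^2\le m/8$. Then*
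$$I(X,Y;\Pi\mid\omega)\ge mB/(80k)^2 .$$

*Proof.* Fix $\omega$, and let $\Pi'$ be $\Pi$ without Alice's round-$r$ message. That message is independent of $Y$ given $(\Pi',X)$. Hence $\mathbb E[\hat Z\mid\Pi',X,Y]$ is a function of $(\Pi',X)$, and by Jensen's inequality its error is no larger than that of $\hat Z$. Lemma 5, applied with $\Pi'$, gives
$$\Big\|\hat Z-\sum_iZ_i'\Big\|^2\ge\sum_i\|\Delta_iZ_i'\|^2\ge\sum_i\Big(\tfrac12\|\Delta_iZ_i\|^2-\|Z_i-Z_i'\|^2\Big).\tag{3}$$
Since $\mathcal E_{i,i}Z_i=Z_i$ and $|Z_i|=1$,
$$\|\Delta_iZ_i\|^2=\langle Z_i,\Delta_iZ_i\rangle\ge1-\mathbb E|\mathcal E_{i,i+1}Z_i|-\mathbb E|\mathcal E_{i-1,i}Z_i| .$$

Fixing $(X_{<i},Y_{>i})$ leaves a protocol for chase $i$, in which $X_{>i}$ and $Y_{<i}$ are private coins. Put $I_i=I(X_i,Y_i;\Pi'\mid X_{<i},Y_{>i})$. Lemma 4 and concavity give
$$\|\Delta_iZ_i\|^2\ge\tfrac34-20k\sqrt{I_i/B}.$$
By the rectangle property, $I_i=I(X_i;\Pi'\mid X_{<i})+I(Y_i;\Pi'\mid Y_{>i})$. The chain rule then gives $\sum_iI_i=I(X,Y;\Pi')\le I(X,Y;\Pi)$.

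Substitute into (3), divide by $m$ and average over $\omega$. By concavity,
$$\tfrac18\ge\tfrac38-\tfrac18-10k\sqrt{I(X,Y;\Pi\mid\omega)/(mB)} .\qquad∎$$

### 4.3 Many parties

We next distribute table entries among the parties so that only about a $1/P$ fraction of the communication can be useful.

Take a finite set of *slots*, each assigned to a group of $P'$ parties. Fix $\kappa\ge2$, and define $\delta$ by $(1-\delta)^{P'}=1/\kappa$. Then $1/(2P')\le\delta\le(\ln\kappa)/P'$. For each slot $s$, independently:

1. Draw a value $G_s\in[B]$ uniformly.
2. Draw a type $\tau_s$, which is *dense* with probability $1/\kappa$ and *sparse* otherwise.
3. For each party $p$ in its group, draw an independent bit $U_s^p$. Its mean is $1/2$ if the slot is dense and $\delta$ if it is sparse.

Party $p$ sees its own bits, and sees $G_s$ when $U_s^p=1$. We then call $p$ a *holder* of $s$. In this subsection the coordinator has an input $\omega$, consisting of all types and the values of the dense slots. Let $G_{\rm sp}$ and $U_{\rm sp}$ be the values and bits of the sparse slots.

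A holder cannot tell whether its slot is sparse, and almost all the slots it holds are dense when $P'$ is large. The following bound shows that interaction does not remove this obstacle.

**Proposition 2.** *Every deterministic protocol of cost $C$ satisfies*
$$I(G_{\rm sp},U_{\rm sp};\Pi\mid\omega)=O\big(\kappa^3\ln(2B)\ln(2P')\big)\cdot C/P' .$$

*Proof.* If $\delta>1/2$, then $P'<\log_2\kappa$, and the bound $H(\Pi)\le C$ suffices. Assume $\delta\le1/2$. The left-hand side equals
$$I(U_{\rm sp};\Pi\mid\tau,G)+I(G_{\rm sp};\Pi\mid\omega).\tag{4}$$

*Step 1: reduction to one party.* Fix $G$. Let $\Pi_p$ be the conversation with party $p$. Given $\tau$, the vectors $U^p$ are independent. Conditioning on $\Pi$ restricts each of them separately to the inputs consistent with $\Pi_p$. Therefore
$$I(U_{\rm sp};\Pi\mid\tau)=\sum_pI(U^p_{\rm sp};\Pi_p\mid\tau).$$
Fix $p$ and the types of the slots not assigned to its group. Write $V=U^p$. Averaging over the other parties' inputs gives a factorization
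$$\Pr[\Pi_p=\pi\mid\tau,V]=a_\pi(\tau)\,b_\pi(V).\tag{5}$$

*Step 2: reduction to one slot.* Order the slots of $p$ and put $R_s=(V_{<s},\tau_{>s})$. Given $R_s$, the three variables $\tau_{<s}$, $V_{>s}$ and $(\tau_s,V_s)$ are independent. By (5), the following hold with or without conditioning on $\Pi_p$:

- $\tau_{<s}$ is independent of $V_s$ given $(R_s,\tau_s)$;
- $V_{>s}$ is independent of $\tau_s$ given $(R_s,V_s)$.

Define $J_s=I(V_s;\Pi_p\mid\tau_s,R_s)+I(\tau_s;\Pi_p\mid V_s,R_s)$. The chain rule gives
$$\sum_sJ_s=I(V;\Pi_p\mid\tau)+I(\tau;\Pi_p\mid V)\le2H(\Pi_p).\tag{6}$$
The bits of $V$ are independent given $\tau$, so conditioning on further bits cannot decrease the information about $V_s$. The chain rule and the first independence above thus also give
$$I(V_{\rm sp};\Pi_p\mid\tau)\le\sum_sI(V_s;\Pi_p\mid R_s,\ \tau_s=\text{sparse}).\tag{7}$$

*Step 3: one slot.* Fix the value of $R_s$, and let $J$ be the corresponding value of $J_s$. Let $Q_v$ and $Q'_v$ be the laws of $\Pi_p$ when $V_s=v$ and the slot is dense or sparse, respectively.

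The slot is dense with probability $1/\kappa$, so (1) gives $\mathsf h^2(Q_1,Q_0)\le16\kappa J$. The event $V_s=0$ has probability at least $1/2$. Given this event, the slot is dense with probability between $1/(2\kappa)$ and $1/2$. So (1) also gives $\mathsf h^2(Q_0,Q_0')\le32\kappa J$.

Averaging (5) over $\tau_{<s}$ and $V_{>s}$ preserves its product form. Hence $Q_1'Q_0=Q_1Q_0'$ pointwise, and $\mathsf h(Q_1',Q_0)=\mathsf h(Q_1,Q_0')$. It follows that
$$\mathsf h(Q_1',Q_0')\le\mathsf h(Q_1,Q_0)+2\,\mathsf h(Q_0,Q_0')=O(\sqrt{\kappa J}).$$
Apply (2) with $Q=Q_0'$ and average over $R_s$. The term of slot $s$ in (7) is then $O(\kappa\delta\ln(2/\delta))J_s$.

Now sum over $s$ using (6), and over $p$ using $H(\Pi_p)\le\mathbb E|\Pi_p|$. Averaging over the fixed variables, we obtain
$$I(U_{\rm sp};\Pi\mid\tau,G)=O\big(\kappa\delta\ln(2/\delta)\big)\,C.\tag{8}$$

*Step 4: from holders to values.* Fix $\omega$, a sparse slot $s$ and the other values $G_{-s}$. Let $Q_{g,u}$ be the law of $\Pi$ given $G_s=g$ and $U_s=u$. When $u=0$, nobody sees $G_s$, so $Q_{g,0}$ does not depend on $g$. Moreover, $\Pr[U_s=0]=1/\kappa$. By (2), convexity and (1),
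$$I(G_s;\Pi)\le4(2+\ln B)\,\mathbb E\,\mathsf h^2(Q_{G_s,U_s},Q_{G_s,0})\le16\kappa(2+\ln B)\,I(U_s;\Pi\mid G_s).$$
For fixed $\omega$, independence of the slots gives
$$I(G_{\rm sp};\Pi)\le\sum_{s\text{ sparse}}I(G_s;\Pi\mid G_{-s}),\qquad\sum_{s\text{ sparse}}I(U_s;\Pi\mid G)\le I(U_{\rm sp};\Pi\mid G).$$
Thus the second term of (4) is at most $16\kappa(2+\ln B)$ times the first. The claim follows from (8) and the bounds on $\delta$. ∎

### 4.4 Choice of parameters

From now on, $D\ge11$ and $\varepsilon\le1/(24D)$. By making fewer than half of the trees identically zero, we may assume that $T$ is a power of two. This at most doubles the effective $\varepsilon$, and changes $K$ by a constant factor.

Let $m$ be the largest power of two with
$$m\le\min\big(2^{-11}N,\ (12D\varepsilon)^{-2}\big).$$
We will encode $m$ chases. If $m\ge T$, each tree contains $2^a=m/T$ of them. If $m<T$, put $a=0$, build one tree per chase and repeat it $T/m$ times.

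Let $\Lambda=D-a\ge11$ and $b=\lfloor(\Lambda-6)/r\rfloor-1\ge\Lambda/r-8$. If $b\ge1$ and $2^b\ge128r^3\ln2^b$, take $(k,B)=(r,2^b)$. Otherwise $2^{\Lambda/r}=O(D^4)$, and we take $(k,B)=(1,16)$. In both cases $(k,B)$ is admissible. Since $2^\Lambda=\min(2^D,N/m)$,
$$a+6+k(\log_2B+1)\le D,\qquad mB\ge K/D^{O(1)}.\tag{9}$$

Put $\varepsilon'=1/(12(k+2)\sqrt m)$, so that $\varepsilon'\ge\varepsilon$. Run a protocol with error $\varepsilon$ in parallel $O(\log N)$ times. For one chosen feature, take the median of the answers and clip it to $[-2,2]$. The failure probability becomes at most $\varepsilon'^2/16$, and so
$$\mathbb E(\hat\phi_i-\phi_i)^2\le(2\varepsilon')^2.\tag{10}$$
It suffices to bound the cost of protocols satisfying (10).

### 4.5 The horizontal split

**Lemma 6.** *If $M\ge3$, a horizontal split requires cost $\widetilde\Omega(PK)$.*

*Proof.* We use features $\xi_1,\xi_2,\xi_3$, and a sample $x$ larger than all thresholds. There is a slot $(i,j,v)$ for each chase $i\in[m]$, table index $0\le j\le k$ and $v\in[B]$.

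Form two disjoint groups of $P'=\max(1,\lfloor(P-1)/2\rfloor)$ parties. One is assigned the slots of Alice's tables, and the other those of Bob's. Draw their inputs as in Section 4.3, with $\kappa=64(k+1)$.

A further party, the *keeper*, will own rows determined by $\omega$. A coordinator who knows $\omega$ can simulate it. If $P=2$, give these rows to either party. In that case the bound of Proposition 2 follows from $H(\Pi)\le C$ alone.

*The trees.* A *zero leaf* is a leaf of weight $0$. We use two components.

- A *drain* tests $\xi_1$. Its left child is a zero leaf, called its *side leaf*, and the tree continues on the right. Successive drains on a path have thresholds $1,2,3,\dots$.
- A *fan* is a complete binary tree that repeatedly halves the current interval of $\xi_2$. Each of its exits is followed by a drain.

Number the distinct trees by $t\in[T']$, where $T'=\min(T,m)$. Tree $t$ first tests $\xi_2<t+1$ and then $\xi_3<T'-t+1$. Failing either test leads to a zero leaf. A drain follows, and then a *top fan* on the interval $[t,t+1)$, with one exit for each chase $i$ of this tree. Below that exit lies the fan of slot $(i,0,1)$.

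For $j<k$, the fan of slot $(i,j,v)$ has $B$ exits. Exit $u$ leads to a copy of the fan of slot $(i,j+1,u)$. For $j=k$, the fan has two exits, one for each parity of $u$, which end in leaves of weight $(-1)^u$. The depth is $a+6+k(\log_2B+1)$, which is at most $D$ by (9).

*The rows.* Let $\Gamma=18(2k+7)mPN$. A *pile of order $e$* consists of $\Gamma^e$ identical rows. We place the following piles, treating every copy of a fan alike.

| Order | Owner | Position |
|---|---|---|
| $2k+4$ | keeper | the point $(0,0,0)$ |
| $2k+3$ | keeper | every side leaf of every top fan |
| $2(k-j)+2$ | each holder of $s=(i,j,v)$, and the keeper if $s$ is dense | the side leaf for value $G_s$ in the fan of $s$ |
| $2(k-j)+1$ | keeper | the side leaf for value $1$ in the fan of $s=(i,j,v)$ |
| $0$ | keeper | every leaf |

Every leaf has a nonempty cell, so these rows exist and all covers are positive.

A pile of positive order placed in a fan of tree $t$ is given $\xi_2\in[t,t+1)$ and $\xi_3=T'-t$. It therefore fails one of the two initial tests in every other distinct tree. The pile at the origin passes both tests in all trees and ends in the first side leaf.

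There are at most $3PN$ piles, so the covers fit in $O(D\log(NP))$ bits. At any node, the piles of the highest order present account for all but a fraction $\zeta=3PN/\Gamma$ of the cover.

*The SHAP value.* Give slot $s$ the *effective value* $G_s$ if it is dense or has a holder, and $1$ otherwise. Let $Z_i'$ be the outcome of chase $i$ with these values. In the last table, a value $u$ is read as $(-1)^u$.

Consider the $\{1\}$-walk. It passes the initial tests with probability at least $1-\zeta$, and it passes every drain. In each fan it chooses an exit with probability proportional to the exit's cover. Up to total variation $\zeta$ per fan, it therefore chooses a uniform chase and follows the effective values. Hence
$$\Big|f_{\{1\}}-\frac1m\sum_iZ_i'\Big|\le2(k+3)\zeta .$$
The $\emptyset$-walk ends in the leaf containing the origin with probability at least $1-\zeta$, so $|f_\emptyset|\le\zeta$. If $S$ contains feature $2$ or $3$, the initial tests give $f_S=0$. Thus $\phi_1=(f_{\{1\}}-f_\emptyset)/3$, and
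$$\Big|3m\phi_1-\sum_iZ_i'\Big|\le(2k+7)m\zeta=\tfrac16 .$$
By (10), $\hat Z=3m\hat\phi_1$ estimates $\sum_iZ_i'$ with root mean square error at most $6m\varepsilon'+\frac16\le\sqrt m/3$. Fix the coins of the protocol so that this remains true on our input distribution. Let $C$ be its cost.

*Reduction to two players.* Define ideal tables by using $G_s$ in each sparse slot and a fresh uniform value in each dense slot. Given $\omega$, they form $m$ independent chases. Call their outcomes $Z_i$.

The ideal tables are independent of the types and the bits. We have $Z_i=Z_i'$ unless the ideal path meets a dense slot, or a sparse slot with no holder. Therefore
$$\mathbb E(Z_i-Z_i')^2\le4\cdot\frac{2(k+1)}{\kappa}=\frac18 .$$

Let $X_i$ consist of the ideal values of Alice's slots in chase $i$, together with the bits of her sparse slots in that chase. Define $Y_i$ in the same way for Bob. The bits of dense slots serve as private coins.

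In each round, Alice and Bob announce the replies of their groups. They can compute the coordinator's messages from $\omega$ and the earlier replies. This is an $r$-round two-player protocol. The fresh values do not affect its transcript. Propositions 1 and 2 now give
$$\frac{mB}{(80k)^2}\le I(X,Y;\Pi\mid\omega)=I(G_{\rm sp},U_{\rm sp};\Pi\mid\omega)\le\widetilde O(C/P).$$
The lemma follows from (9). ∎

### 4.6 The vertical split

**Lemma 7.** *A vertical split requires cost $\widetilde\Omega(\min(M,K))$.*

*Proof.* We need $1+m(k+1)B$ features. If $M<400D^5$, the claimed bound is trivial. Otherwise, halve $m$ until this many features are available, and halve $B$ if $m$ has reached $1$.

If any halving was needed, then $mB\ge M/(2D)$. If $B$ was halved, then $B\ge200D^4$, so $(k,B)$ is still admissible. Redefine $a$ and $\varepsilon'$ for the new $m$. The depth bound in (9) and the bound (10) remain valid.

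Feature $0$ takes values in $[2^{a+1}]$. Each table entry $(i,j,v)$ is also a feature. It takes values in $[B]\times\{\pm1\}$, encoded as $[2B]$, when $j<k$. It takes values in $\{\pm1\}$ when $j=k$.

A tree reads features by binary search, and every split divides the cover evenly. It first reads feature $0$. Values above $2^a$ give weight $0$, and each other value selects one of the tree's chases. The tree then follows that chase, reading one feature per table. The leaf weight is the product of the $k+1$ signs read. The depth is $a+2+k(\log_2B+1)\le D$.

Set $x_0=2^{a+1}$. For chase $i$, set $x_{(i,j,v)}=(g_j(v),+1)$ when $j<k$, and $x_{(i,k,v)}=g_k(v)$. One party owns Alice's tables, and another owns Bob's.

Let $R_i$ be the set of $k+1$ features on the path of chase $i$. If $S$ misses one of them, the first missing feature contributes a uniform sign, independent of the rest of the walk. Hence $f_S=0$ if $0\in S$, and otherwise
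$$f_S=\frac1{2m}\sum_iZ_i\,\mathbf 1\{R_i\subseteq S\}.$$
In a random order, feature $0$ follows all of $R_i$ with probability $1/(k+2)$. Thus
$$\phi_0=-\frac{1}{2(k+2)m}\sum_iZ_i .$$
By (10), $\hat Z=-2(k+2)m\hat\phi_0$ has root mean square error at most $\sqrt m/3$. Apply Proposition 1 with $Z_i'=Z_i$ and with the public coins as $\omega$. The cost is at least $mB/(80k)^2$. ∎

### 4.7 Putting everything together

**Theorem 3.** *Let $D\ge11$, $M\ge3$, $P\ge2$, $r\ge1$ and $0<\varepsilon\le1/(24D)$. In the model of Section 2.2, the least worst-case cost of an $r$-round protocol with error $\varepsilon$ is*

- *$\widetilde\Theta(PK)$ for a horizontal split;*
- *$\widetilde\Theta(P+\min(M,K))$ for a vertical split;*
- *between $\widetilde\Omega(PK)$ and $\widetilde O(PK+PM)$ for secret-shared inputs.*

*In particular, with any number of rounds, exact SHAP values require $\widetilde\Omega(PN)$ bits horizontally and $\widetilde\Omega(\min(M,N))$ bits vertically.*

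*Proof.* Theorem 1 gives the upper bounds, and Lemmas 6 and 7 give the lower bounds. A single round costs at least $P$ bits. Horizontal inputs are a special case of shared inputs. For the last statement, take $\varepsilon=\min(N^{-1/2},1/(24D))$, so that $K=N$. ∎

*Remark 1.* The horizontal bound comes from the cover ratios in the path-dependent definition, which is the one computed by `XorSHAP`. Marginal SHAP values are averages over background rows. For a public model and sample, one secure sum of $O(M)$ words and a division compute them.

The vertical bound has no such restriction. Its covers are those of independent uniform features, for which the path-dependent, marginal and conditional definitions coincide.

## 5 Conclusion

We have determined how much worst-case communication local plaintext computation can save for `TreeSHAP`, in the parameter range of Theorem 3 and up to factors polynomial in the word length. A horizontal split saves at most the cost of handing in the sample. A vertical split removes the factor $P$ and caps the cost at $\widetilde O(P+M)$. Further savings require lower accuracy or more rounds, at the rate given by $K$.

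Three questions remain. The private protocol of Theorem 2(i) uses one more round than the lower bound it matches, and we do not know whether that round is necessary. For a vertical split among many parties, we have not determined the cost of private approximation. Finally, `WalkSHAP` has not been implemented, so the model size at which it overtakes `XorSHAP` in practice is unknown.

## References

- **[ASZ19]** J. Acharya, Z. Sun, H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. *AISTATS*, 2019.
- **[Bea91]** D. Beaver. Efficient multiparty protocols using circuit randomization. *CRYPTO*, 1991.
- **[BGG+18]** D. Boneh, R. Gennaro, S. Goldfeder, A. Jain, S. Kim, P. Rasmussen, A. Sahai. Threshold cryptosystems from threshold fully homomorphic encryption. *CRYPTO*, 2018.
- **[BIS+22]** A. Bogdanova, A. Imakura, T. Sakurai, T. Fujii, T. Sakamoto, H. Abe. Achieving transparency in distributed machine learning with explainable data collaboration. arXiv:2212.03373, 2022.
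- **[BJKS04]** Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.
- **[BR11]** M. Braverman, A. Rao. Information equals amortized communication. *FOCS*, 2011.
- **[CR12]** A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41(5), 2012.
- **[DLN19]** I. Damgård, K. G. Larsen, J. B. Nielsen. Communication lower bounds for statistically secure MPC, with or without preprocessing. *CRYPTO*, 2019.
- **[FIM+06]** J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, R. Wright. Secure multiparty computation of approximations. *ACM Trans. Algorithms*, 2(3), 2006.
- **[GMR+25]** P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
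- **[IW06]** P. Indyk, D. Woodruff. Polylogarithmic private approximations and efficient matching. *TCC*, 2006.
- **[JV23]** D. Jetchev, M. Vuille. XorSHAP: Privacy-preserving explainable AI for decision tree models. IACR ePrint 2023/1859; *IACR Communications in Cryptology*, 1(4).
- **[KMSW21]** A. Karczmarz, A. Mukherjee, P. Sankowski, P. Wygocki. Improved feature importance computations for tree models: Shapley vs. Banzhaf. arXiv:2108.04126, 2021.
- **[LEL18]** S. Lundberg, G. Erion, S.-I. Lee. Consistent individualized feature attribution for tree ensembles. arXiv:1802.03888, 2018.
- **[NN01]** M. Naor, K. Nissim. Communication preserving protocols for secure function evaluation. *STOC*, 2001.
- **[NW93]** N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1), 1993.
- **[OS97]** R. Ostrovsky, V. Shoup. Private information storage. *STOC*, 1997.
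- **[Owe72]** G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.
- **[PKY+21]** R. Poddar, S. Kalra, A. Yanai, R. Deng, R. A. Popa, J. Hellerstein. Senate: A maliciously-secure MPC platform for collaborative analytics. *USENIX Security*, 2021.
- **[PVZ12]** J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*, 2012.
- **[Saw26]** P. Sawettamalya. An optimal gap-majority lemma for bounded-round communication. arXiv:2610.22313, 2026.
- **[SCSL11]** E. Shi, T.-H. H. Chan, E. Stefanov, M. Li. Oblivious RAM with $O((\log N)^3)$ worst-case cost. *ASIACRYPT*, 2011.
- **[SK14]** E. Štrumbelj, I. Kononenko. Explaining prediction models and individual predictions with feature contributions. *Knowl. Inf. Syst.*, 41(3), 2014.
- **[SY26]** P. Sawettamalya, H. Yu. Gap-majority lemmas in communication complexity. *FOCS*, 2026. arXiv:2607.07396.
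- **[Wan19]** G. Wang. Interpret federated learning with Shapley values. arXiv:1905.04519, 2019.
- **[Wan26]** H. Wang. Constant-loss round-preserving direct sums for information complexity. arXiv:2610.15377, 2026.
- **[WMY26]** R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.
- **[WZ14]** D. Woodruff, Q. Zhang. An optimal lower bound for distinct elements in the message passing model. *SODA*, 2014.
- **[Yeh20]** A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 29(4), 2020.
- **[YXBR22]** P. Yu, C. Xu, A. Bifet, J. Read. Linear TreeShap. *NeurIPS*, 2022.
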